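# Near-Tight Bounds for Dynamic Thresholds and the Limits of Tuning It with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Credence shows that predictions can give a drop-tail switch buffer the throughput of a push-out buffer, but deploying it requires a new traffic manager. Existing traffic managers run Dynamic Thresholds (DT) and expose one parameter, $\alpha$. The competitive ratio of DT on $N$ ports was known only to lie between $\Omega(\sqrt{N/\log N})$ and $O(N)$.

We show that neither bound is tight. For every constant $\alpha$, with at most $N$ arrivals per slot and a buffer of size $B\ge N^2$, the ratio is
$$N\exp\Big(-\big(2/\sqrt e+o(1)\big)\sqrt{\ln N}\Big).$$
With unrestricted arrivals and $B\ge N$, the constant $2/\sqrt e$ becomes $\sqrt{2/e}$. Both lower bounds persist when an oracle that knows the entire future resets $\alpha$ in every slot, provided that $\alpha$ stays above a positive constant.

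## 1 Introduction

The ports of a datacenter switch compete for one packet buffer, and a buffer sharing algorithm decides which packets enter it. The usual choice is Dynamic Thresholds [5], which admits a packet when its queue is shorter than $\alpha$ times the free space.

Addanki, Pacut and Schmid [1] proposed Credence, which consults a learned predictor of packet drops. It matches the push-out algorithm Longest Queue Drop (LQD) under perfect predictions. A safeguard, which accepts certain packets whatever the predictor says, keeps it $N$-competitive. The authors also identify an obstacle to deployment: the traffic manager is a closed implementation of DT, and users control only its parameter.

This raises three questions. Could predictions deliver Credence's guarantee through that parameter? Could DT serve as Credence's safeguard? How much protection does DT itself provide?

Our key observation is that DT's reserve of free space needs to exist only at the moments when a long queue is filled. Between those moments, an adversary can occupy the reserve with shorter queues, and occupy their reserve with still shorter ones. We determine how far this recursion can go and prove that no adversary does substantially better.

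| Algorithm | Competitive ratio |
|---|---|
| LQD (push-out) [4, 6] | below $1.69$ |
| Harmonic [8] | at most $\ln N+2$ |
| Credence, arbitrary predictions [1] | at most $N$ |
| DT, previous bounds [1, 7] | $\Omega(\sqrt{N/\log N})$ and $O(N)$ |
| **DT, any constant $\alpha$** | $N\,e^{-(2/\sqrt e+o(1))\sqrt{\ln N}}$ |
| **DT, retuned by an oracle above a constant floor** | at least $N\,e^{-(2/\sqrt e+o(1))\sqrt{\ln N}}$ |
| **DT, best static $\alpha=\alpha(N)\le1$** | $\sqrt N\,e^{-(1/\sqrt{2e}+o(1))\sqrt{\ln N}}$ |

*Table 1: The bold rows are new. They assume at most $N$ arrivals per slot and $B\ge N^2$.*

Our contributions, all for $B\ge N$, are:

- A lower bound for DT that raises the exponent of $N$ from $1/2$ to $1-o(1)$ for constant $\alpha$.
- An upper bound that matches it, including the constant in front of $\sqrt{\ln N}$.
- The same lower bound under perfect predictions, when they tune $\alpha$ above a constant floor. It also holds when DT with constant $\alpha$ is the safeguard, if arrivals are unrestricted or $B\le\min(\alpha,1)N^2$.

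## 2 Motivation

We first fix the model (§2.1) and then explain informally where the bounds come from (§2.2).

### 2.1 Dynamic Thresholds from an Online Perspective

**Buffer model:** There are $N$ output queues sharing $B\ge N$ units of memory. In each slot, packets arrive one by one, and then every nonempty queue transmits one packet. In the *line-rate model* of [1], at most $N$ packets arrive per slot. The *unrestricted model* has no such limit.

**Online algorithm:** Let $q_i$ be the length of queue $i$ and let $Q=\sum_iq_i$. The algorithm $\mathrm{DT}_\alpha$ accepts a packet for queue $i$ exactly when
$$q_i<\alpha(B-Q).\tag{1}$$

**Competitive ratio:** We write $\mathrm{CR}(\mathrm{ALG})$ for the worst ratio between the offline optimal throughput and that of ALG. Appendix A gives the remaining conventions.

### 2.2 Hiding the Reserve

Suppose that $k$ long queues drain for $w$ slots, freeing $kw$ units that the adversary needs for the next refill. To hide this space in the meantime, the adversary opens queues that all run empty just before the refill. When a fraction $u$ of the interval remains, about $k/u$ queues are active in total.

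These new queues need a reserve too, so the adversary repeats the step on a time scale about $k$ times shorter. The logarithm of the number of active queues then follows a random walk with steps $\ln(1/u)$, where $u$ is uniform in $(0,1)$.

Active queues give DT throughput, so the adversary continues only where the walk grows slowly. For $\rho<1$, the walk stays near $\rho j$ up to depth $j$ for about a fraction $(\rho e^{1-\rho})^j$ of the time. Depth $j$ therefore gives DT about $(e\rho)^j$ packets per slot, which stays bounded at $\rho=1/e$. After $L$ levels, the time scale has shrunk by about $e^{L^2/(2e)}$, and the reserve is hidden for about a fraction $e^{-L/e}$ of the time.

■ ***Takeaway.*** *A few active queues can keep DT's buffer almost full for a fraction $N^{-o(1)}$ of the time, during which the optimum can serve $\Omega(N)$ packets per slot.*

## 3 The Competitive Ratio of Dynamic Thresholds

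### 3.1 Overview

We consider two ways to combine DT with predictions.

**Definition 1.** An algorithm is *$\alpha$-tuned* if in each slot $t$ it chooses some $\alpha_t\ge\alpha$ and applies (1), with parameter $\alpha_t$, to all packets of that slot. A drop-tail algorithm is *$\alpha$-safeguarded* if it accepts every packet that satisfies (1) in its own buffer. In both cases, the remaining choices may be randomized and may depend on the entire arrival sequence.

Thus $\mathrm{DT}_\alpha$ is $\alpha$-tuned, and every $\alpha$-tuned algorithm is $\alpha$-safeguarded.

**Parameters:** Fix a constant $A\ge1$ and let $0<\alpha\le A$, where $\alpha$ may depend on $N$. Put
$$a=\min(\alpha,1),\qquad n=aN,\qquad m=\begin{cases}\min(aB,n^2)&\text{(line-rate)},\\ n&\text{(unrestricted)},\end{cases}$$
$$R=n\exp\Big(-\sqrt{(2/e)\ln m}\Big).$$
In both models, $n\le m\le\min(aB,n^2)$. Hidden constants, and the meaning of "$n$ sufficiently large", depend only on $A$.

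### 3.2 Lower and Upper Bounds

**Lemma 1.** *Let $B\ge N$ and let $n$ be sufficiently large. There is a sequence $\sigma$ such that every run of every $\alpha$-tuned algorithm satisfies*
$$\mathrm{OPT}(\sigma)\ge R\,e^{-O((\ln m)^{1/4})}\cdot\mathrm{ALG}(\sigma).$$
*The same holds for every $\alpha$-safeguarded algorithm in the unrestricted model, and in the line-rate model when $B\le aN^2$.*

The proof makes the recursion of §2.2 exact, with integer queue lengths and the limit on arrivals. It appears in Appendix B.

**Lemma 2.** *Let $B\ge N$ and let $n$ be sufficiently large. Every sequence $\sigma$ satisfies*
$$\mathrm{OPT}(\sigma)\le\big(O(1/a)+R\,(\ln m)^{O(1)}\big)\cdot\mathrm{DT}_\alpha(\sigma).$$

The proof, in Appendix C, measures how quickly the buffer can free space at each of a sequence of time scales. Whatever the arrivals, this rate grows from one scale to the next essentially at least as fast as in the random walk above. This bounds the time for which the buffer can be almost full.

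We also need a simple example. Send $B$ packets to one port, $N$ per slot. OPT accepts them all. No queue of $\mathrm{DT}_\alpha$ exceeds $aB+1$, so DT accepts at most $aB+1+\lceil B/N\rceil$ packets. Hence, for every $\alpha$,
$$\mathrm{CR}(\mathrm{DT}_\alpha)\ge\frac1{a+3/N}.\tag{2}$$
Together, the two lemmas and (2) give our main result.

**Theorem 1.** *In either model, for $B\ge N$, $0<\alpha\le A$ and $n$ sufficiently large,*
$$\max\Big\{\frac1{4a},\ R\,e^{-O((\ln m)^{1/4})}\Big\}\ \le\ \mathrm{CR}(\mathrm{DT}_\alpha)\ \le\ O\Big(\frac1a\Big)+R\,(\ln m)^{O(1)}.$$
*In particular, for constant $\alpha$ the ratio is $N e^{-(c+o(1))\sqrt{\ln N}}$. Here $c=2/\sqrt e$ in the line-rate model with $B\ge N^2$, and $c=\sqrt{2/e}$ in the unrestricted model.*

## 4 Implications

**Tuning above a constant floor cannot reproduce Credence.** With perfect predictions, Credence has a constant ratio [1]. For constant $\alpha$, Lemma 1 shows that every $\alpha$-tuned algorithm has ratio at least $N^{1-o(1)}$.

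**DT has a better worst case than Credence, but is a poor safeguard.** If every prediction is "drop", Credence accepts only while its longest queue is below $B/N$. On the burst used for (2), it accepts at most $2\lceil B/N\rceil$ packets, so its ratio is at least $N/4$. The ratio of DT with constant $\alpha$ is $o(N)$. Yet under the conditions of Lemma 1, replacing Credence's safeguard by (1) gives ratio at least $N^{1-o(1)}$ even with perfect predictions.

**The best static parameter is slightly above $1/\sqrt N$.**

**Corollary 1.** *In the line-rate model with $B\ge N^2$,*
$$\inf_{0<\alpha\le A}\mathrm{CR}(\mathrm{DT}_\alpha)=\sqrt N\exp\Big(-\big(1/\sqrt{2e}+o(1)\big)\sqrt{\ln N}\Big).$$

*Proof.* Here $m=n^2$. If $a\le N^{-1/2}$, the ratio is $\Omega(\sqrt N)$ by (2). If $a\ge N^{-1/2}e^{3\sqrt{\ln N}}$, it is $\Omega(\sqrt N)$ by Lemma 1. Between these values, $\sqrt{\ln m}=\sqrt{\ln N}+O(1)$, and the geometric mean of the two lower bounds in Theorem 1 has the claimed form. For the upper bound, take $\alpha=N^{-1/2}e^{\sqrt{(\ln N)/(2e)}}$. ∎

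**Predictions help when they can veto packets.** The requirement to accept whatever passes (1) is essential to Lemma 1.

**Observation 1.** *Let $B'=\lfloor\alpha B/(1+\alpha)\rfloor$. A filter that knows $\sigma$ and discards packets in front of an unmodified $\mathrm{DT}_\alpha$ can achieve throughput at least $(B'/B)\,\mathrm{OPT}(\sigma)$.*

*Proof.* Assign each packet of OPT to one memory cell for its whole stay. Pass only the packets of the $B'$ cells that serve the most packets. None of them departs later than in OPT, so the occupancy never exceeds $B'$. Each therefore finds $q_i\le Q<B'\le\alpha(B-B')<\alpha(B-Q)$ and is accepted. ∎

These are asymptotic worst-case results. They do not give numerical estimates for current port counts or workloads.

## 5 Related Work

Choudhury and Hahne introduced DT [5]. The closest earlier results are the bounds $\Omega(\sqrt{N/\log N})$ and $O(N)$, which [1] credits to Hahne, Kesselman and Mansour [7]. The idea of pinning the buffer with a few long queues before sending short bursts comes from that lower bound, as described in [1]. Our addition is the recursion that keeps the buffer pinned. A recent note [2] informally describes DT's ratio as linear; Theorem 1 shows that for constant $\alpha$ it is slightly sublinear.

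Kesselman and Mansour [8] introduced Harmonic and proved an $\Omega(\log N/\log\log N)$ lower bound for deterministic drop-tail algorithms. The analysis of Harmonic is simplified in [2]. Recent bounds for LQD appear in [4, 6].

Several of our tools are standard. Counting the optimum's extra transmissions follows [7]. Lemma 3 uses Cramér's exponential change of measure, and the constant $e$ arises from the same calculation as in the height of random recursive trees [9]. Lemma 7 is inspired by F. Riesz's rising sun lemma.

## 6 Future Research Directions

**Sharper asymptotics:** Our bounds differ by a factor $e^{O((\ln m)^{1/4})}$. The second-order term in the exponent remains open.

**Larger classes of algorithms:** In the line-rate model with $B>aN^2$, Lemma 1 covers tuned algorithms but not all safeguarded ones. Schemes such as ABM [3] reduce their effective $\alpha$ as more queues become congested, and they need a separate analysis.

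**Filters with imperfect predictions:** Observation 1 suggests placing the predictor in front of the traffic manager. It would be useful to know how the guarantee of such a filter degrades with prediction error.

## 7 Conclusion

For constant $\alpha$ and $B\ge N$, the competitive ratio of Dynamic Thresholds is $N/e^{\Theta(\sqrt{\log N})}$, and we have determined the constant in the exponent. Retuning $\alpha$ above a constant floor does not improve that constant, even with complete knowledge of the future.

## Appendix A: Model and Definitions

Packets have unit size and queues are FIFO. Arrival sequences are finite, and the buffer starts empty and drains at the end. A drop-tail algorithm transmits every packet it accepts. We write $\mathrm{ALG}(\sigma)$ for the number of transmitted packets and set
$$\mathrm{CR}(\mathrm{ALG})=\sup_\sigma\frac{\mathrm{OPT}(\sigma)}{\mathrm{ALG}(\sigma)}.$$
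Allowing an additive constant would not change our results, since a hard sequence can be repeated after the buffers drain.

We may assume that OPT is drop-tail, because it can reject any packet that it would later push out. Every subset of a feasible set of accepted packets is feasible.

Throughout, $\theta=e-1$. Appendices B and C each use a hierarchy of time intervals, and each defines its own parameters $L$, $b_j$ and $w_j$.

## Appendix B: The Hard Arrival Sequence

### B.1 Live intervals

Set
$$L=\big\lceil\sqrt{2e\ln m}\,\big\rceil,\qquad \Gamma=4L^2e^{\sqrt L},\qquad \tau=\lfloor aB/m\rfloor\ge1.$$
Choose integers $b_1,\dots,b_L$ with
$$L\le b_j\le2Le^{j/e},\qquad m/\Gamma\le\prod_{j=1}^Lb_j\le2m/\Gamma.$$
To find them, start from $b_j=L$, where the product is below $m/\Gamma$ for large $m$. Increment one factor at a time toward $\lceil Le^{j/e}\rceil$. Each increment at most doubles the product, and the final product would be at least $e^{L^2/(2e)}\ge m$.

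Put $b_{L+1}=4$, $w_{L+1}=\tau$ and $w_{j-1}=b_jw_j$. Then $2aB/\Gamma\le w_0\le8aB/\Gamma$, so
$$w_0/a\le B\le\Gamma w_0/a.\tag{3}$$

The *root* is an interval of $w_0$ slots and has depth $0$. An interval $I$ of depth $j<L$ has length $w_j$ and splits into $b=b_{j+1}$ equal consecutive children $I_0,\dots,I_{b-1}$. The intervals of depth $L$ are *leaves* and have length $4\tau$. Define
$$Y(\text{root})=0,\qquad Y(I_i)=Y(I)+\ln\frac b{b-i}.$$
The root is *live*. A child $I_i$ of a live interval of depth $j$ is live if $i\ge1$ and $|Y(I_i)-(j+1)/e|\le\sqrt L$. Let $\pi_j$ be the fraction of the root covered by live intervals of depth $j$.

**Lemma 3.** *For $0\le j\le L$, we have $\pi_j=e^{-j/e\pm O(\sqrt L)}$.*

*Proof.* Choose a random path from the root. At step $l$, independently, select child $i\in\{1,\dots,b_l-1\}$ with probability $u^\theta/(b_lz_l)$. Here $u=1-i/b_l$, and $z_l$ is the normalizing constant.

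For $p=0,1,2$, the function $u^\theta\ln^p(1/u)$ has bounded variation on $[0,1]$ and integral $p!/e^{p+1}$. Its Riemann sums with $b_l\ge L$ points have error $O(1/L)$. Thus $z_l=1/e+O(1/L)$, and each increment of $Y$ has mean $1/e+O(1/L)$ and variance $e^{-2}+O(1/L)$.

By Kolmogorov's maximal inequality, the path leaves the live intervals with probability at most
$$\frac{Le^{-2}+O(1)}{(\sqrt L-O(1))^2}\le\frac12 .$$
A live interval $I$ of depth $j$ covers a fraction
$$\prod_{l\le j}\frac1{b_l}=\Pr[\text{the path visits }I]\cdot e^{\theta Y(I)}\prod_{l\le j}z_l$$
of the root. Here $\prod_{l\le j} z_l=\Theta(e^{-j})$ and $\theta Y(I)=j-j/e\pm O(\sqrt L)$. Summing over the live intervals of depth $j$ proves the claim. ∎

### B.2 Filler packets

Each live interval $I$ has a number $k(I)$ of occupied ports and a capacity $c(I)$, which will be the free space when $I$ ends. For the root, set $k=0$ and $c=B$.

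Let $J=I_i$ be a live child of an interval $I$ of depth $j$. Let $\ell=(b_{j+1}-i)w_{j+1}$ be the time from the start of $J$ to the end of $I$. Define
$$k(J)=\Big\lfloor\frac{c(I)-w_j/a}{\ell}\Big\rfloor,\qquad c(J)=c(I)-k(J)(\ell-w_{j+1}).\tag{4}$$

**Lemma 4.** *Every live interval $I$ of depth $j$ satisfies*
$$k(I)+\frac1a\ \le\ \frac{c(I)}{w_j}\ \le\ \frac\Gamma a\,e^{Y(I)}\Big(1+\frac1L\Big)^j.\tag{5}$$
*Along the live children $J$ of $I$, in time order, $k(J)$ is nondecreasing and at least $k(I)$.*

*Proof.* For the root, (5) is (3). Suppose that (5) holds for $I$. Its left inequality and $\ell\le w_j$ give $k(J)\ge k(I)$. Also, $k(J)$ can only grow as $\ell$ decreases. By (4),
$$c(J)-k(J)w_{j+1}=c(I)-k(J)\ell\in[\,w_j/a,\ 2w_j/a\,].\tag{6}$$
This gives the left inequality for $J$. It also gives
$$\frac{c(J)}{w_{j+1}}\le\frac{c(I)}\ell+\frac{2b_{j+1}}a\le\frac\Gamma a e^{Y(J)}\Big(1+\frac1L\Big)^j+\frac{2b_{j+1}}a .$$
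Since $J$ is live, $2b_{j+1}\le4Le^{Y(J)+\sqrt L}=\Gamma e^{Y(J)}/L$. The right inequality follows. ∎

In particular, both $k(I)$ and $c(I)/w_j$ are at most
$$H_j:=(e\Gamma/a)\,e^{j/e+\sqrt L}=e^{j/e+O(\sqrt L)}/a .$$

**Arrivals:** With $I$, $J$ and $\ell$ as above, let $k^-$ be the value of $k$ for the preceding live child of $I$, or $k(I)$ if there is none. We *open* ports $k^-+1,\dots,k(J)$ at $J$. Each receives $\ell/w_{j+2}$ *filler* packets in each of the first $w_{j+2}$ slots of $J$.

The number $\ell/w_{j+2}$ is a positive integer. If these packets are accepted into an empty queue, that queue transmits without interruption from the start of $J$ to exactly the end of $I$.

The loading period is child $0$ of $J$, which is not live, or the first quarter of $J$ if $J$ is a leaf. Loading periods are therefore disjoint. At most $H_Lb_{j+1}b_{j+2}=e^{O(L)}/a$ fillers arrive per slot. Since $m\le n^2$, we have $e^{O(L)}=n^{o(1)}$. So for large $n$, fillers respect the line-rate limit and use only the first half of the ports.

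**Lemma 5.** *Consider the run that accepts all fillers and nothing else. Every filler satisfies (1) on arrival. For every live $I$, ports $1,\dots,k(I)$ transmit throughout $I$, and exactly $B-c(I)$ packets remain when $I$ ends.*

*Proof.* We use induction on depth. Every queue opened at a proper descendant of an interval has drained by the end of that interval. In particular, the claim holds for the root.

Let $J$ be a live child of $I$, where $I$ has depth $j$. When $J$ starts, only ports $1,\dots,k^-$ are occupied. Disregard the queues opened after those of $J$, which contribute nothing to the occupancy at the end of $J$ or of $I$. Then exactly the ports $1,\dots,k(J)$ transmit in each of the last $\ell$ slots of $I$, and $B-c(I)$ packets remain afterwards.

So the packets present at the start of $J$, together with those loaded at $J$, number
$$B-c(I)+k(J)\ell\le B-w_j/a,$$
where we used (6). Each filler loaded at $J$ therefore finds its queue shorter than $\ell$, and
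$$\ell\le w_j\le a(B-Q)\le\alpha(B-Q).$$
At the end of $J$, the number of packets left is $B-c(I)+k(J)(\ell-w_{j+1})=B-c(J)$. ∎

### B.3 Payload packets

*Proof of Lemma 1.* In the second quarter of each live leaf, we send *payload* packets to the last $\lfloor N/2\rfloor$ ports. Put $d=\lceil4H_L\rceil$. For large $n$, we have $1/a\le d\le N/2$. We establish two properties for every live leaf.

1. ALG accepts at most $3d\tau$ payload packets in the leaf and transmits them all before the leaf ends.
2. At least $N\tau/4$ payload packets arrive in the leaf, and an algorithm that rejects all fillers can accept all payload.

We proceed in time order. If property 1 holds for the earlier leaves, then no filler so far has met a payload packet in ALG's buffer. Since ALG is safeguarded, Lemma 5 shows that it has accepted every filler so far. The payload in the current leaf $I$ can then occupy at most
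$$c(I)\le4\tau H_L\le d\tau\tag{7}$$
units of ALG's buffer.

**Case 1: the unrestricted model, or $B\le aN^2$.** In the first slot of the second quarter, send $\tau$ packets to each payload port. In the line-rate model this case has $m=aB$ and $\tau=1$, so the arrivals are legal.

By (7), ALG accepts at most $d\tau$ of these packets, and they leave within $\tau$ slots. Since $\tau\le aB/n=B/N$, all of them fit in a buffer without fillers. Both properties hold, for any safeguarded algorithm.

**Case 2: the line-rate model with $B>aN^2$.** Now $m=n^2$, so $\tau\le B/(aN^2)$, and ALG is tuned. Form $g=\lfloor N/(2d)\rfloor$ disjoint groups of $d$ payload ports. Successive live leaves use the groups cyclically. In each of the $\tau$ slots of the second quarter, send $g$ rounds of packets, each with one packet for every port in the current group.

The leaf receives $dg\tau\ge N\tau/4$ packets, at most $N/2$ per slot. If all are accepted, each port drains its $g\tau$ packets before its group is used again. The total payload occupancy is then at most
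$$dg\cdot g\tau\le\frac{N^2\tau}{4d}\le B.$$
This proves property 2.

For property 1, define the *spread* as the difference between ALG's longest and shortest queues in the group. It starts at zero, and departures do not increase it. We claim that an arrival phase increases it by at most one.

Let queue $i$ be a longest queue after the phase, with length $M=q_i+r$, where $q$ denotes lengths before the phase. If $r=0$, the spread has not grown. Otherwise, the last acceptance at $i$ occurs in round $r$ or later, when the threshold $\alpha_t(B-Q)$ exceeds $M-1$. The threshold never rises during the phase. So in each of the first $r-1$ rounds, every other queue $l$ accepts its packet unless it already has length $M$. Its final length is at least $\min(M,q_l+r-1)$, which proves the claim.

The spread is thus at most $\tau$. By (7), the shortest queue has length at most $\tau$, so every queue of the group has length at most $2\tau$. The group empties during the second half of the leaf. Its $d$ ports transmit for at most $3\tau$ slots, which proves property 1.

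**Counting:** For a live interval of depth $j<L$, at most $H_{j+1}$ ports are opened at its children, each with at most $w_j$ fillers. There are $\pi_Lw_0/(4\tau)$ live leaves. Lemma 3 gives
$$\mathrm{ALG}(\sigma)\le\sum_{j<L}\pi_jw_0H_{j+1}+\pi_Lw_0d\le\frac{w_0}a\,e^{O(\sqrt L)},$$
$$\mathrm{OPT}(\sigma)\ge\frac{\pi_Lw_0N}{16}\ge w_0N\,e^{-L/e-O(\sqrt L)}.$$
The ratio is at least $n\,e^{-L/e-O(\sqrt L)}=R\,e^{-O((\ln m)^{1/4})}$. ∎

## Appendix C: The Matching Upper Bound

### C.1 Drain rates

Fix a run of $\mathrm{DT}_\alpha$ with throughput $D$. A packet is *present in slot $t$* if it is in the buffer just after the arrivals of that slot. Let $q_i(t)$ and $f(t)$ be the queue lengths and the free space at that moment. Define
$$\varphi_t(s)=f(t)+\sum_i\min(q_i(t),s).$$
We use three facts, the last two for integer $s\ge0$.

- **(F1)** The function $\varphi_t(s)$ is nondecreasing in $s$, and $\varphi_t(s)/s$ is nonincreasing for $s>0$.
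- **(F2)** Exactly $B-\varphi_t(s)$ packets are present in both slot $t$ and slot $t+s$. They are the packets at positions greater than $s$ in slot $t$.
- **(F3)** DT transmits at least $\varphi_t(s)-f(t)$ packets in slots $t,\dots,t+s-1$.

**Lemma 6.** *For every slot $t$ and every integer $w$ with $1\le w\le aB$, we have $\varphi_t(w)\ge w/a$.*

*Proof.* If no queue exceeds $w$, then $\varphi_t(w)=B$. Otherwise $\varphi_t(w)\ge w$, which settles the case $a=1$.

Suppose that $a=\alpha<1$, and consider the most recently accepted packet at a position greater than $w$. When it arrived, the buffer held the other $B-\varphi_t(w)-1$ such packets, as well as the $w$ packets now at the front of its queue. It therefore found free space at most $\varphi_t(w)$ and a queue of length at least $w$. By (1), $w<\alpha\varphi_t(w)$. ∎

**Time scales:** Define
$$K_j=e^{j/e}/a,\qquad h_j=\lceil\alpha(2K_j+1)\rceil .$$
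Let $L$ be the largest integer with $2e^{L/e}\prod_{j=1}^L(9Lh_j)\le m$. Since $e^{j/e}\le h_j\le4Ae^{j/e}$, the logarithm of the left side is $L^2/(2e)+O(L\ln L)$. Hence
$$\sqrt{2e\ln m}-O(\ln\ln m)\le L\le\sqrt{2e\ln m}.\tag{8}$$
Set
$$b_j=9Lh_j,\qquad w_L=\lceil e^{L/e}aB/m\rceil,\qquad w_{j-1}=b_jw_j .$$
Since $aB\ge m$, the choice of $L$ gives $w_0\le aB$. Since $b_j\ge9$, we have $K_jw_j\ge2K_Lw_L$ for $j<L$.

Partition time into nested *windows*. A level-$j$ window has length $w_j$ and, for $j<L$, has $b_{j+1}$ children. The *drain rate* at level $j$ is
$$\kappa_j(t)=\varphi_t(w_j)/w_j .$$
Lemma 6 and (F1) give $K_0\le\kappa_0(t)\le\kappa_1(t)\le\dots\le\kappa_L(t)$.

The next lemma is the counterpart of the step $k\mapsto k/u$ in §2.2.

**Lemma 7.** *Let $I$ be a level-$i$ window with $i<L$, and let $0<k\le\lambda\le K_{i+1}$. The fraction of children of $I$ that contain a slot $t$ with $\kappa_i(t)\ge k$ and $\kappa_{i+1}(t)\le\lambda$ is at most*
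$$1-\frac k\lambda+\frac1{3L}.$$

*Proof.* Put $s=w_{i+1}$ and $h=h_{i+1}s$. Suppose that there are $r\ge1$ such children, and choose one such slot in each, say $t_1<\dots<t_r$. Let $g_l$ be the number of children strictly between those containing $t_l$ and $t_{l+1}$. Put $P=r+\sum_lg_l\le b_{i+1}$. Then $u=t_r-t_1$ satisfies $(P-2)s\le u\le w_i$.

Let $S$ be the set of packets present in slots $t_r$ and $t_r+h$ but not in slot $t_1$. By (F2) and then (F1),
$$|S|\ge\varphi_{t_1}(u)-\varphi_{t_r}(h)\ge k(P-2)s-\lambda h.\tag{9}$$
Each packet of $S$ joined a queue of length at least $h$. By (1), it found free space greater than
$$h/\alpha\ge2\lambda s+1.\tag{10}$$

Let $y_l$ be the number of packets of $S$ that arrive in slots $t_l+1,\dots,t_{l+1}$. Suppose that $y_l\ge1$, and consider the arrival of the last of them. The buffer then contains the other $y_l-1$. It also contains every packet present in both $t_l$ and $t_{l+1}$. Since $t_{l+1}-t_l<(g_l+2)s$, facts (F1) and (F2) bound the free space by
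$$\lambda(g_l+2)s-y_l+1.$$
Comparing with (10) gives $y_l\le\lambda g_ls$, which also holds when $y_l=0$.

Summing over $l$ gives $|S|\le\lambda(P-r)s$. Together with (9), this yields
$$r\le(1-k/\lambda)P+2+h_{i+1}\le(1-k/\lambda)b_{i+1}+3h_{i+1}.$$
Dividing by $b_{i+1}=9Lh_{i+1}$ proves the claim. ∎

### C.2 How long the buffer can be almost full

Put $x=K_Lw_L/2$. A level-$L$ window is *tight* if it contains a slot with $f(t)\le x$.

**Lemma 8.** *The total length of the tight windows is at most $16LD/K_L$.*

*Proof.* Let $C$ be the set of slots with $\kappa_L(t)<K_L$. For $0\le j<L$, let $C_j$ consist of those $t\in C$ for which $j$ is the largest index with $\kappa_j(t)\ge K_j$. These sets partition $C$, because $\kappa_0(t)\ge K_0$.

Fix $j$. For a window $I$ of level $i\ge j$ that meets $C_j$, put
$$k(I)=\min_{t\in C_j\cap I}\kappa_i(t).$$
Suppose that $i<L$, and write $k=k(I)$. Every child $J$ meeting $C_j$ has $k\le k(J)<K_{i+1}$. By Lemma 7, those with $k(J)\le\lambda$ cover at most a fraction $1-k/\lambda+1/(3L)$ of $I$, for $k\le\lambda\le K_{i+1}$. The bound also holds for larger $\lambda$, since the set of these children no longer changes.

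Using $y^{-\theta}=\int_y^\infty\theta\lambda^{-\theta-1}\,d\lambda$ and $\theta+1=e$, we obtain
$$\sum_J|J|\,k(J)^{-\theta}\le|I|\int_k^\infty\theta\lambda^{-\theta-1}\Big(1-\frac k\lambda+\frac1{3L}\Big)d\lambda=\Big(\frac1e+\frac1{3L}\Big)|I|\,k^{-\theta},$$
where the sum is over the children meeting $C_j$.

Let $W_i$ be the total length of the level-$i$ windows meeting $C_j$. We have $k(I)\ge K_j$ at level $j$ and $k(I)<K_L$ at level $L$. Iterating the last inequality gives
$$W_L\le\Big(1+\frac e{3L}\Big)^Le^{-(L-j)}\Big(\frac{K_L}{K_j}\Big)^{e-1}W_j\le3\,\frac{K_j}{K_L}\,W_j,$$
because $K_L/K_j=e^{(L-j)/e}$.

To bound $W_j$, choose a slot $t\in C_j$ in each level-$j$ window meeting $C_j$. It satisfies
$$f(t)\le\varphi_t(w_L)<K_Lw_L\le K_jw_j/2.$$
By (F3), DT transmits at least $K_jw_j/2$ packets in that window and the next. Each transmission is counted at most twice, so $W_j\le4D/K_j$. Thus $W_L\le12D/K_L$. Summing over $j$, the level-$L$ windows meeting $C$ have total length at most $12LD/K_L$.

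Every other tight window contains a slot with $\varphi_t(w_L)-f(t)\ge K_Lw_L/2$. By (F3) again, these windows have total length at most $4D/K_L$. ∎

### C.3 Drops outside tight windows

**Lemma 9.** *Suppose that $aB\ge1$ and that every packet dropped by $\mathrm{DT}_\alpha$ on a sequence $\sigma'$ finds free space greater than $x$, where $x\ge1/(2a)$. Then*
$$\mathrm{OPT}(\sigma')\le O\big(1/a+\sqrt{B/x}\big)\cdot\mathrm{DT}_\alpha(\sigma').$$

*Proof.* Call a transmission of OPT *extra* if DT's queue at that port is empty in that slot. It suffices to bound the number of extra transmissions.

The *surplus* of a port is the positive part of OPT's queue length minus DT's. It increases only when DT drops a packet at that port, and it decreases by one at each extra transmission. The surpluses always sum to at most $B$. Charge each extra transmission to the most recent drop by DT at its port.

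Call a drop *light* if it finds $Q<B/2$, and *heavy* otherwise. For each type separately, partition time into blocks of a length $s$ chosen below. Consider a block in which $p\ge1$ ports have a drop of that type.

At most $ps$ transmissions inside the block are charged to these drops. Those charged after the block occur before the next drop at their port, so their number is at most the total surplus at the end of the block. The total charge is therefore at most $ps+B$. Let $T$ be DT's throughput in this block and the next.

**Light drops:** Take $s=\lceil aB/2\rceil$. Each such drop finds a queue of length at least $s$. So $T\ge ps$, and $(ps+B)/T\le1+2/a$.

**Heavy drops:** Take $s=\lceil a\sqrt{Bx}\,\rceil$. Each drop finds a queue of length at least $ax$, so $T\ge p\min(s,ax)$. At a heavy drop, the buffer also holds at least $B/2$ packets, in queues of length at most $aB+1\le2aB$. Hence
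$$T\ge\frac B2\min\Big(1,\frac s{2aB}\Big).$$
These two bounds give
$$\frac{ps+B}T\le\max\Big(1,\frac s{ax}\Big)+\max\Big(2,\frac{4aB}s\Big)\le4+5\sqrt{B/x}.$$

For each type, every transmission of DT is counted for at most two blocks. Summing over the blocks proves the lemma. ∎

*Proof of Lemma 2.* Obtain $\sigma'$ from $\sigma$ by deleting the packets that DT drops in tight windows. This does not change the packets that DT accepts.

In one level-$L$ window, OPT accepts at most $Nw_L$ packets in the line-rate model. In the unrestricted model it accepts at most $B+Nw_L\le2Nw_L$, because there $w_L\ge aB/n=B/N$. By Lemma 8,
$$\mathrm{OPT}(\sigma)\le\mathrm{OPT}(\sigma')+32LND/K_L .$$

Free space never increases during an arrival phase, so every remaining drop finds free space at least $f(t)>x$. We have $x\ge1/(2a)$. Also, $m\le n^2$ gives
$$x\ge\frac{K_L}2\cdot\frac{e^{L/e}aB}{n^2}=\frac{K_L^2B}{2N^2}.$$
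Lemma 9 now yields $\mathrm{OPT}(\sigma')\le O(1/a+N/K_L)\,D$. Since $N/K_L=ne^{-L/e}$, we conclude from (8) that
$$\mathrm{OPT}(\sigma)\le O\big(1/a+Lne^{-L/e}\big)\,D\le\big(O(1/a)+R\,(\ln m)^{O(1)}\big)\,D.\qquad∎$$
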